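\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\OH}{\mathcal O_H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\BAErr}{\mathbf{BA}\mathrm{Err}}
\newcommand{\GEQErr}{\mathbf{GEQ}\mathrm{Err}}

\begin{document}

\title{A Short Proof of the Equivalence between\\ Blackwell Approachability and Gradient Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
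\maketitle

\begin{abstract}
Gradient equilibrium (GEQ) asks an online learner to make its average gradient vanish. Blackwell approachability (BA) asks it to steer its average payoff to a convex target. Lee, Haghtalab, Jordan, and Tibshirani proved that a black-box oracle for either problem solves the other at the same rate, up to constants. Their reduction from BA to GEQ lifts the target to a cone, passes to a constrained form of GEQ, and then removes the constraint.

We replace these three reductions with one, which reports to the GEQ oracle a point of the target minus the observed payoff. Its analysis needs only the separating hyperplane theorem. It applies to every closed convex target in the original dimension, and so answers their question of whether the conic lift can be avoided. We also prove the converse direction without robust oracles or restarts.
\end{abstract}

\section{Introduction}\label{sec:intro}

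Oracle reductions let an algorithm designed for one online learning objective serve another. Many of them pass through the approachability framework of \citet{blackwell}, in which a player receives vector payoffs and wants their average to converge to a closed convex set $S$.

Gradient equilibrium \citep{angelopoulos} is a newer objective. The player picks decisions $\theta_t\in\R^d$, an adversary picks vector fields $g_t$, and the player wants
\[
\Big\|\frac1T\sum_{t=1}^T g_t(\theta_t)\Big\|_2\to0 .
\]
This is achievable when the fields are bounded and \emph{restorative}, meaning that $\ip{\theta}{g_t(\theta)}\ge0$ whenever $\|\theta\|_2$ is large.

The main theorem of \citet{lee} says that the two problems are algorithmically equivalent. Most of their proof goes into solving BA with a GEQ oracle, which they do in three stages. They first turn the target into a cone in $\R^{d+1}$. They next reduce conic approachability to a constrained version of GEQ, whose error is measured modulo normal vectors. Finally, they remove the constraint by adding a scaled projection residual to each field, and check restorativity by cases. This takes five lemmas (their Lemmas 4--8) and the lifting inequality of \citet{abernethy}.

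\paragraph{Contributions.}
We prove the equivalence under the same assumptions and for the same oracles, with none of these stages. Below, $L$ bounds the payoffs or fields, and $\BAErr$ and $\GEQErr$ are the oracles' cumulative error bounds, defined in Section~\ref{sec:prelims}.
\begin{itemize}
\item \textbf{Reducing GEQ to BA.} Theorem~\ref{thm:geq} solves GEQ with any BA oracle, at an additive cost independent of $T$. One argument gives the guarantees of both Theorem 3 (robust oracles) and Theorem 14 (restarts) of \citet{lee}. This direction was already short, so the saving here is modest.

\item \textbf{Reducing BA to GEQ.} Theorem~\ref{thm:ba} approaches any closed convex target with cumulative error $\GEQErr(3L,0,T)$, using one short lemma. \citet[Theorem 9]{lee} obtain this bound for cones. For other targets their lift gives $2\,\GEQErr(3\sqrt{10}L,0,T)$ in dimension $d+1$, and they leave a reduction without lifting as an open problem.

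\item \textbf{Applications.} For cones, the reduction of \citet{lee} uses one projection per round and does not need to know $L$. Theorem~\ref{thm:cone} is a closed-form variant of ours that keeps both features and improves $3L$ to $L$. The improvement carries over to regret minimization (Corollary~\ref{cor:rm}).
\end{itemize}

\paragraph{Technical overview.}
Suppose we pair each payoff $y_t$ with a point $p_t\in S$. The average of the $p_t$ lies in $S$, so it is enough to make the average of $p_t-y_t$ vanish. A GEQ oracle with decisions $x_t$ does this if the differences are bounded and
\[
\ip{x_t}{y_t}\le\ip{x_t}{p_t}.
\]
Think of $x_t$ as pointing up, and take a ball containing all payoffs. Let $p_t$ be a highest point of $S$ in the ball. The cap of the ball above $p_t$ misses $S$, so some halfspace containing $S$ misses the cap. The player can force the payoff into that halfspace, and the payoff is then no higher than $p_t$.

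\subsection{Related work}

\paragraph{Equivalences with Blackwell approachability.}
\citet{abernethy} reduced approachability to online linear optimization by way of cones. \citet{shimkin} avoided cones by running an online convex optimization algorithm on the losses $x\mapsto\sigma_S(x)-\ip{x}{y_t}$, where $\sigma_S$ is the support function. This is the closest precedent for our reduction: the vector $p_t-y_t$ in our warmup for compact targets is a subgradient of his loss. Steering the average gap between payoffs and chosen points of the target to zero is also the method of \citet{bernstein}. What we add is the observation that these gaps form a restorative field, so that any GEQ oracle can do the steering, together with the cap argument for unbounded targets.

\paragraph{Gradient equilibrium.}
We know of no proof of the equivalence other than that of \citet{lee}. Later work by \citet{zhang} characterizes constrained GEQ through approachability conditions. We reuse three ideas from \citet{lee}: rescaling directions by a growing factor, intersecting the target with a ball, and certifying distance by an average of points of the target. In their proof those points arise as normal vectors.

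\paragraph{Regret minimization.}
\citet{cutkoskyorabona} remove constraints in online learning by correcting gradients along a projection residual. \citet{cutkosky} avoids increasing the gradient norm by deleting only the offending component. Theorem~\ref{thm:cone} borrows this device.

\section{Models and Preliminaries}\label{sec:prelims}

We use the model of \citet{lee}. As in their equivalence, GEQ has the decision set $\R^d$.

\paragraph{Notation.}
For a nonempty closed convex set $S\subseteq\R^d$, write $\Pi_S$ for Euclidean projection, $d(z,S)=\|z-\Pi_S(z)\|_2$ for distance, and $\sigma_S(u)=\sup_{s\in S}\ip us$ for the support function, which may equal $+\infty$. The closed ball of radius $R$ about the origin is $B_2(R)$. We use two textbook facts, the second only in Section~\ref{sec:apps}.

\begin{proposition}[Separation; {\citealp[Theorem 3.4(a)]{rudin}}]\label{prop:sep}
If $K,S\subseteq\R^d$ are disjoint nonempty convex sets and $K$ is open, then some $u\in\R^d$ satisfies $\ip uy>\sigma_S(u)$ for all $y\in K$.
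\end{proposition}

\begin{proposition}[Projection onto a cone; \citealp{moreau}]\label{prop:cone}
If $C\subseteq\R^d$ is a nonempty closed convex cone and $z\in\R^d$, then $z-\Pi_C(z)$ is orthogonal to $\Pi_C(z)$ and has nonpositive inner product with every point of $C$.
\end{proposition}

\subsection{Blackwell Approachability}

A BA problem consists of nonempty action sets $A$ and $B$, a payoff function $f:A\times B\to\R^d$, and a target $S\subseteq\R^d$. In round $t$ the Learner plays $a_t\in A$, Nature responds with $b_t\in B$, and the Learner sees $f(a_t,b_t)$.

\begin{assumption}\label{as:ba}
All payoffs have norm at most $L$. The target $S$ is nonempty, closed, and convex, and satisfies \emph{Blackwell's condition}: for each $u\in\R^d$ there is an action $\OH(u)\in A$ with
\[
\ip{u}{f(\OH(u),b)}\le\sigma_S(u)\qquad\text{for all } b\in B.
\]
The map $\OH$ is called a \emph{halfspace oracle}.
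\end{assumption}

\begin{definition}[BA oracle]
On any problem satisfying Assumption~\ref{as:ba}, a BA oracle maps the past payoffs to a direction $u_t\in\R^d$. If $\ip{u_t}{f(a_t,b_t)}\le\sigma_S(u_t)$ for all $t\le T$, it guarantees
\[
d\Big(\frac1T\sum_{t=1}^Tf(a_t,b_t),S\Big)\le\frac{\BAErr(L,T)}{T},
\]
where $\BAErr(L,T)=o(T)$ is nondecreasing in $T$.
\end{definition}

\subsection{Gradient Equilibrium}

A GEQ problem is a class $\mathcal G$ of vector fields $g:\R^d\to\R^d$, which need not be gradients or continuous. In round $t$ the Learner plays $\theta_t\in\R^d$, Nature responds with $g_t\in\mathcal G$, and the Learner sees $g_t(\theta_t)$.

\begin{assumption}\label{as:geq}
There are constants $L,h\ge0$ such that every $g\in\mathcal G$ satisfies $\|g(\theta)\|_2\le L$ for all $\theta$, and $\ip{\theta}{g(\theta)}\ge0$ whenever $\|\theta\|_2\ge h$.
\end{assumption}

\begin{definition}[GEQ oracle]
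On any problem satisfying Assumption~\ref{as:geq}, a GEQ oracle maps the past vectors $g_1(\theta_1),\dots,g_{t-1}(\theta_{t-1})$ to a decision $\theta_t$. For all $g_1,\dots,g_T\in\mathcal G$, it guarantees
\[
\Big\|\frac1T\sum_{t=1}^Tg_t(\theta_t)\Big\|_2\le\frac{\GEQErr(L,h,T)}{T},
\]
where $\GEQErr(L,h,T)=o(T)$.
\end{definition}

\section{Reducing GEQ to Blackwell Approachability}\label{sec:geq}

The Learner does not know $h$. Following \citet{lee}, it plays the oracle's direction at length $\alpha(t)$, where $\alpha$ is any positive, increasing, unbounded function. In early rounds this length may be too small for restorativity to apply. We hide the resulting failures from the oracle by reporting a zero payoff. That is, we run the oracle on the BA problem
\begin{equation}\label{eq:game}
A=\R^d,\qquad B=\mathcal G,\qquad S=\{0\},\qquad
f(\theta,g)=\begin{cases}-g(\theta)&\text{if }\ip{\theta}{g(\theta)}\ge0,\\ 0&\text{otherwise.}\end{cases}
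\end{equation}

\begin{algorithm}[ht]
\caption{GEQ from a BA oracle}\label{alg:geq}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Get $u_t$ from the BA oracle
\STATE Play $\theta_t=\alpha(t)\,u_t/\|u_t\|_2$, or $\theta_t=0$ if $u_t=0$
\STATE Observe $g_t(\theta_t)$ and report $f(\theta_t,g_t)$ to the oracle
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:geq}
Let $\mathcal G$ satisfy Assumption~\ref{as:geq}, and run Algorithm~\ref{alg:geq} against any $g_1,\dots,g_T\in\mathcal G$. Let $m$ be the number of rounds with $\ip{\theta_t}{g_t(\theta_t)}<0$. Then $m\le\#\{t\ge1:\alpha(t)<h\}$ and
\[
\Big\|\frac1T\sum_{t=1}^Tg_t(\theta_t)\Big\|_2\le\frac{\BAErr(L,T)+Lm}{T}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:geq}]
By construction, $\|f(\theta,g)\|_2\le L$ and $\ip{\theta}{f(\theta,g)}\le0$ for all $\theta$ and $g$. So \eqref{eq:game} satisfies Assumption~\ref{as:ba} with $\OH(u)=u$. Since $u_t$ is a nonnegative multiple of $\theta_t$, we have $\ip{u_t}{f(\theta_t,g_t)}\le0$ in every round, and the oracle gives $\|\sum_tf(\theta_t,g_t)\|_2\le\BAErr(L,T)$. This sum differs from $-\sum_tg_t(\theta_t)$ in $m$ rounds, by at most $L$ in each. In those rounds $\theta_t\ne0$, and restorativity forces $\alpha(t)=\|\theta_t\|_2<h$.
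\end{proof}

\begin{remark}
Since $m\le\lceil\alpha^{-1}(h)\rceil$, this gives the bound in Theorem 14 of \citet{lee}. Their Theorem 3 assumes a robust oracle and gives cumulative error $C_m\BAErr(L,T)$, for a constant $C_m$ depending only on $m$, with $C_0=1$. Theorem~\ref{thm:geq} yields this form for every oracle, with $C_m=1+m$, because $L\le\BAErr(L,1)\le\BAErr(L,T)$. For the first inequality, play one round of the problem $A=\{v,-v\}$, $f(a,b)=a$, $S=\{0\}$, where $\|v\|_2=L$.
\end{remark}

\section{Reducing Blackwell Approachability to GEQ}\label{sec:ba}

Fix a BA problem satisfying Assumption~\ref{as:ba}, with halfspace oracle $\OH$.

\subsection{Warmup: Compact Targets}

If $S$ is compact, let $p(x)$ maximize $\ip x\cdot$ over $S$. The fields $x\mapsto p(x)-f(\OH(x),b)$ are bounded, and Blackwell's condition says exactly that they are restorative with $h=0$. A GEQ oracle therefore drives the average payoff toward an average of points of $S$.

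For unbounded $S$, querying $\OH$ at $x$ itself can fail. Take $S=\{s\in\R^2:s_2\le0\}$ and $x=(\varepsilon,1)$ with $\varepsilon>0$. Then $\sigma_S(x)=+\infty$, so nothing rules out the payoff $y=(0,1)$, and every $p\in S$ with $\ip xp\ge\ip xy$ has norm at least $1/\varepsilon$. The next lemma supplies a better query.

\subsection{Technical Lemma: Avoiding a Cap}

\begin{lemma}\label{lem:cap}
For every $x\in\R^d$ there are a direction $u(x)\in\R^d$ and a point $p(x)\in S\cap B_2(2L)$ such that
\[
\ip{x}{f(\OH(u(x)),b)}\le\ip{x}{p(x)}\qquad\text{for all } b\in B.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Any open convex set $K$ that misses $S$ can be \emph{avoided}: there is a $u$ with $f(\OH(u),b)\notin K$ for all $b$. Indeed, take $u$ from Proposition~\ref{prop:sep}, or $u=0$ if $K$ is empty.

An open ball of radius greater than $L$ about the origin contains every payoff, so it cannot be avoided and must meet $S$. If $L=0$, it follows that $0\in S$, and we take $u(x)=p(x)=0$. Otherwise the compact set $S\cap B_2(2L)$ is nonempty; let $p(x)$ maximize $\ip x\cdot$ over it. The cap
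\[
K=\{y\in\R^d:\ \|y\|_2<2L,\ \ip xy>\ip x{p(x)}\}
\]
is open and convex and misses $S$, so some direction $u(x)$ avoids it. Each payoff $y=f(\OH(u(x)),b)$ has $\|y\|_2<2L$ and $y\notin K$, so $\ip xy\le\ip x{p(x)}$.
\end{proof}

\subsection{Main Result: Closed Convex Targets}

Fix one such pair $u(x),p(x)$ for each $x$. We run the GEQ oracle on the class $\mathcal G=\{g_b:b\in B\}$, where
\[
g_b(x)=p(x)-f(\OH(u(x)),b).
\]

\begin{algorithm}[ht]
\caption{BA from a GEQ oracle}\label{alg:ba}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Get $x_t$ from the GEQ oracle and set $u_t=u(x_t)$
\STATE Play $a_t=\OH(u_t)$ and observe $y_t=f(a_t,b_t)$
\STATE Set $p_t=p(x_t)$ and report $p_t-y_t$ to the oracle
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ba}
Under Assumption~\ref{as:ba}, for every $T\ge1$ and all $b_1,\dots,b_T\in B$, Algorithm~\ref{alg:ba} satisfies
\[
d\Big(\frac1T\sum_{t=1}^Tf(a_t,b_t),S\Big)\le\frac{\GEQErr(3L,0,T)}{T}.
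\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ba}]
By Lemma~\ref{lem:cap}, $\|g_b(x)\|_2\le3L$ and $\ip x{g_b(x)}\ge0$ for all $x$ and $b$. So $\mathcal G$ satisfies Assumption~\ref{as:geq} with constants $3L$ and $0$. The vector reported in round $t$ is $p_t-y_t=g_{b_t}(x_t)$. By convexity $\frac1T\sum_tp_t\in S$, and therefore
\[
d\Big(\frac1T\sum_{t=1}^Ty_t,S\Big)
\le\Big\|\frac1T\sum_{t=1}^T(p_t-y_t)\Big\|_2
=\Big\|\frac1T\sum_{t=1}^Tg_{b_t}(x_t)\Big\|_2
\le\frac{\GEQErr(3L,0,T)}{T}.\qedhere
\]
\end{proof}

Theorems~\ref{thm:geq} and~\ref{thm:ba} together prove the equivalence.

\begin{remark}[Cost per round]
A round makes one call to each oracle, and a single convex program gives both $p(x)$ and $u(x)$. For $L>0$, maximize $\ip xs$ over $s\in S$ subject to $\frac12\|s\|_2^2\le2L^2$. Since $S$ meets the interior of $B_2(2L)$, Slater's condition holds, and a maximizer $p$ has a Lagrange multiplier $\lambda\ge0$. This means that $u=x-\lambda p$ satisfies $\sigma_S(u)=\ip up$, and that $\lambda=0$ unless $\|p\|_2=2L$. This pair meets the conclusion of Lemma~\ref{lem:cap}, because for $y=f(\OH(u),b)$ both terms in
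\[
\ip x{p-y}=\ip u{p-y}+\lambda\ip p{p-y}
\]
are nonnegative. The lifted reduction of \citet{lee} also needs to know $L$ and also solves a convex program each round, namely a projection onto the polar of a cone built over $S\cap B_2(3L)$.
\end{remark}

\section{Applications}\label{sec:apps}

\subsection{A Closed Form for Conic Targets}

The point $p_t$ may be chosen after the payoff is seen. When $S$ is a cone, this freedom removes the need to know $L$. In Algorithm~\ref{alg:ba}, let $q_t=\Pi_S(x_t)$ and use
\begin{equation}\label{eq:cone}
u_t=x_t-q_t,\qquad p_t=\frac{\max\{\ip{q_t}{y_t},0\}}{\|q_t\|_2^2}\,q_t,
\end{equation}
with $p_t=0$ if $q_t=0$. Thus $p_t$ is the projection of $y_t$ onto the ray $\{cq_t:c\ge0\}\subseteq S$.

\begin{theorem}\label{thm:cone}
Suppose Assumption~\ref{as:ba} holds and $S$ is a cone. For every $T\ge1$ and all $b_1,\dots,b_T\in B$, Algorithm~\ref{alg:ba} with the choices~\eqref{eq:cone} satisfies
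\[
d\Big(\frac1T\sum_{t=1}^Tf(a_t,b_t),S\Big)\le\frac{\GEQErr(L,0,T)}{T}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
Given $x$ and $b$, define $q$, $u$, $y=f(\OH(u),b)$, and $p$ as in~\eqref{eq:cone}. The oracle now runs on the fields $g_b(x)=p-y$. Proposition~\ref{prop:cone} applied to $S$ gives $\sigma_S(u)=0$ and $\ip uq=0$, so $\ip uy\le0=\ip up$. Applied to the ray through $q$, it gives $\ip q{p-y}\ge0$ and $\|p-y\|_2^2=\|y\|_2^2-\|p\|_2^2\le L^2$. Hence
\[
\ip x{g_b(x)}=\ip u{p-y}+\ip q{p-y}\ge0,
\]
and Assumption~\ref{as:geq} holds with constants $L$ and $0$. The display in the proof of Theorem~\ref{thm:ba} now applies with $L$ in place of $3L$.
\end{proof}

\begin{remark}
In this notation, Algorithm 5 of \citet{lee} uses the same $u_t$ and the point $2\|y_t\|_2\,q_t/\|q_t\|_2$ on the same ray. Theorem~\ref{thm:cone} changes that one scalar and analyzes the result directly.
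\end{remark}

\subsection{Reducing Regret Minimization to GEQ}

Combining Theorem~\ref{thm:cone} with the encoding of regret due to \citet{abernethy} improves Corollary 13 of \citet{lee}, whose bound in the setting below is $2R\,\GEQErr(3\sqrt2L,0,T)$.

\begin{corollary}\label{cor:rm}
Let $R>0$ and let $\Theta\subseteq B_2(R)$ be nonempty, compact, and convex. With one query per round to a GEQ oracle on $\R^{d+1}$, the Learner can choose $\theta_t\in\Theta$ so that, for all loss vectors $\ell_1,\dots,\ell_T\in B_2(L)$,
\[
\max_{\theta\in\Theta}\sum_{t=1}^T\ip{\ell_t}{\theta_t-\theta}\le\sqrt2R\;\GEQErr(\sqrt2L,0,T).
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:rm}]
Let $C=\{c(R,\theta):c\ge0,\ \theta\in\Theta\}$, a closed convex cone, and let $S=\{s:\ip sz\le0\text{ for all }z\in C\}$. The payoff $f(\theta,\ell)=(\ip\ell\theta/R,-\ell)$ has norm at most $\sqrt2L$ and satisfies
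\[
\ip{(R,\theta')}{f(\theta,\ell)}=\ip\ell{\theta-\theta'}.
\]
For $u=c(R,\theta)\in C$, playing $\theta$ gives $\ip u{f(\theta,\ell)}=0=\sigma_S(u)$. For $u\notin C$, Proposition~\ref{prop:cone} shows that $s=u-\Pi_C(u)$ lies in $S$ and has $\ip us=\|s\|_2^2>0$, so $\sigma_S(u)=+\infty$. Thus Blackwell's condition holds and Theorem~\ref{thm:cone} applies. If $\bar y$ is the average payoff, the average regret against $\theta'\in\Theta$ is
\[
\ip{(R,\theta')}{\bar y}\le\ip{(R,\theta')}{\bar y-\Pi_S(\bar y)}\le\sqrt2R\;d(\bar y,S).\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}

Once payoffs are measured from suitable points of the target, Blackwell's condition and restorativity are the same inequality. The only further work is to keep those points bounded, and one separating hyperplane does that. The reduction from constrained to unconstrained GEQ in \citet{lee} remains a useful separate result, but the equivalence does not depend on it.

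For an unbounded target that is not a cone, our reduction uses a known bound $L$, as the lifted reduction does. We leave open whether the guarantee of Theorem~\ref{thm:ba} can be obtained for such targets without this knowledge.

\end{document}
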